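\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newcommand{\q}{\mathbb{Q}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\z}{\mathbb{Z}}
\newcommand{\qcm}{\mathbb{Q}^{\rm cm}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\id}{{\rm id}}
\newcommand{\ket}[1]{\vert#1\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Arithmetic of zero-error quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Codes for a quantum channel are sought among all complex vectors, whereas rational arithmetic, or a finite gate set, supplies exact amplitudes from a much smaller field $F$. We ask how the zero-error capacities of a channel with rational Kraus operators depend on $F$, with no bound on the block length. For every $k\geq2$ we construct such a channel, of input dimension $2k$, whose zero-error quantum and classical capacities both equal $\log k$ if $\sqrt2\in F$, and equal $0$ and $1$ respectively otherwise. Changing the radicand defeats any given finite gate set.

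We also prove two laws valid for all rational channels. Positivity of the zero-error classical capacity does not depend on $F$. On the subfields of the field $\qcm$ generated by $i$ and the totally real numbers, the zero-error quantum capacity takes at most one nonzero value, and it is nonzero over $F$ exactly when it is nonzero over the fixed field of each element of $\Gal(\qcm/F)$. For instance, codes over $\q(\sqrt2)$, $\q(\sqrt3)$ and $\q(\sqrt6)$ together yield a rational code. The all-or-nothing law extends to no larger algebraic field closed under complex conjugation. For a family of channels attached to polynomials with full symmetric Galois group we compute the loss exactly: the non-real roots act as erasures.
\end{abstract}

\textit{Keywords:} Quantum channels, zero-error capacity, rational amplitudes, Galois descent

\section{Introduction}

The capacities of a quantum channel are defined by optimizing over a continuum of codes, of which a computer can handle only countably many. Khabbazi Oskouei and Mancini \cite{OM} pointed out that in practice one works with rational numbers, and asked whether the usual capacities remain meaningful under such a limitation. They studied the quantum capacity by means of semi-computable states, argued that its value does not change, and left open whether some other capacity is sensitive to an algorithmic restriction. Later work has concentrated on computing the value of a capacity \cite{BMZ}, a task recently shown to be impossible in general for the quantum capacity \cite{Xiao}.

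Here we go back to the rational numbers themselves. If a vanishing error is tolerated, amplitudes in $\q(i)$ are enough, because they are dense. This argument says nothing about zero-error communication \cite{Shannon,MdA,DSW}, where a code is an exact solution of polynomial equations. Our question is therefore the following. \emph{If a channel is described by rational numbers, which numbers are needed to attain its zero-error capacities?}

That a rational system of equations may have only irrational solutions is no surprise. A capacity, however, allows any number of channel uses and arbitrary entanglement between them, and we shall see that this freedom can remove the irrationality completely. The problem is to understand when it does. We stress that the restriction studied here is to a \emph{fixed} field. The elementary states of \cite{OM} may have arbitrary algebraic entries, and with those a rational channel loses nothing (Section \ref{sec:pre}). Thus we exhibit capacities that are sensitive to the restriction which motivates \cite{OM}, although not to semi-computability as such.

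Restrictions on amplitudes have a long history in quantum computation \cite{ADH}, and number rings describe exactly what certain gate sets can implement \cite{GS}. Complex amplitudes can be simulated by real ones with the help of an extra qubit \cite{RG,MMG}. The catalytic embeddings of Amy et al.\ \cite{Amy} extend this idea to totally real and CM fields, and they are the closest precursor of our descent construction. In those works the extra register is noiseless, while here it has to pass through the channel. Advantages of complex over real amplitudes are known in networks, in state discrimination and in a communication task \cite{Renou,Wu,Elliott}, and algebraic geometry has been used to superactivate zero-error capacities \cite{CCH,CS}. To our knowledge, the dependence of an asymptotic capacity on the number field of the code has not been considered.

We find that this dependence can be extreme. A rational channel on $m+1$ qubits may transmit $m$ qubits perfectly in one use, and yet be unable to transmit one qubit perfectly, in any number of uses, if the field of the encoder lacks $\sqrt2$. The dependence also obeys rigid laws. A classical bit that can be sent at all can be sent, at the same asymptotic rate, with rational states. Inside the union $\qcm$ of the totally real and CM fields, the zero-error quantum capacity is either lost or fully retained, and the alternative is decided by the cyclic subgroups of the Galois group. This gives a complete list of the possible patterns of positivity among the subfields of a finite Galois extension of $\q$ in $\qcm$. Outside $\qcm$ there is a second obstruction, which even a noiseless side channel does not remove.

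The paper is organized as follows. Section \ref{sec:pre} defines capacities over a field and collects two auxiliary facts. Section \ref{sec:descent} proves the general laws. Section \ref{sec:cap} computes the capacities of channels attached to polynomials, which gives the separations and shows that the laws are sharp. Section \ref{sec:conclu} contains conclusions and open questions.


\section{Preliminaries}\label{sec:pre}

All Hilbert spaces are finite dimensional and come with a fixed orthonormal basis, and tensor products carry the product basis. Logarithms are to base $2$, fields are subfields of $\cc$, and $\id_D$ is the noiseless channel of dimension $D$. A matrix is \emph{over} $F$ if its entries lie in $F$. Field automorphisms act on matrices entry by entry.

To a channel $\Phi(\rho)=\sum_aE_a\rho E_a^\dag$ with input space $\cc^d$ one associates \cite{Duan,DSW} the operator system
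$$
\cS_\Phi:={\rm span}_\cc\{E_a^\dag E_b\},
$$
which satisfies $\cS_{\Phi\otimes\Psi}=\cS_\Phi\otimes\cS_\Psi$. We call $\Phi$ \emph{rational} if it has Kraus operators over $\q$. More generally, $\Phi$ is \emph{defined over} $F$ if $\cS_\Phi$ is spanned by matrices over $F$. A rational channel is defined over every field.

\begin{defn}
A \emph{quantum code} of dimension $K$ for $\Phi$ is an injective matrix $W:\cc^K\to\cc^d$ such that
\begin{equation}\label{KL}
W^\dag XW\in\cc\,W^\dag W\qquad\text{for all }X\in\cS_\Phi .
\end{equation}
It is \emph{isometric} if $W^\dag W=I$. A \emph{classical code} of size $M$ consists of nonzero vectors $\psi_1,\dots,\psi_M\in\cc^d$ with $\psi_a^\dag X\psi_b=0$ for all $a\neq b$ and $X\in\cS_\Phi$. If $K_F(\Phi)$ and $M_F(\Phi)$ are the largest dimension and size of such codes over $F$, the \emph{zero-error capacities over $F$} are
$$
Q_0^F(\Phi):=\sup_n\frac1n\log K_F(\Phi^{\otimes n}),\qquad
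C_0^F(\Phi):=\sup_n\frac1n\log M_F(\Phi^{\otimes n}).
$$
\end{defn}

Relation \eqref{KL} is the Knill--Laflamme condition \cite{KL} for the range of $W$, so $Q_0:=Q_0^\cc$ and $C_0:=C_0^\cc$ are the usual zero-error capacities. Tensor products of codes are codes, and an orthogonal basis of the range of a quantum code is a classical code.

No restriction is placed on the decoder, and mixed encodings are covered by the definition. Indeed, if a decoder with Kraus operators $R_l$ inverts $\Phi$ composed with an encoder, then $R_lE_aW\in\cc I$ for every Kraus operator $W$ of the encoder. Summing over $l$ gives $W^\dag E_a^\dag E_bW\in\cc I$, so each nonzero $W$ is a quantum code. Likewise, if some density matrices have mutually orthogonal outputs, any nonzero vectors in their supports, such as nonzero columns, form a classical code.

Suppose that $\Phi$ is defined over the field $\overline\q$ of algebraic numbers. The existence of a code with given parameters is then a system of polynomial equations and inequalities in real unknowns with real algebraic coefficients. By the Tarski--Seidenberg principle, it has a real algebraic solution whenever it has a real one. Hence $Q_0^{\overline\q}(\Phi)=Q_0(\Phi)$ and $C_0^{\overline\q}(\Phi)=C_0(\Phi)$.

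\bigskip

A special role will be played by the field
$$
\qcm:=\{z\in\overline\q:\ g(\bar z)=\overline{g(z)}\ \text{ for all }g\in\Gal(\overline\q/\q)\}.
$$
It is the Galois extension of $\q$ generated by $i$ and the totally real numbers, and it contains all roots of unity and all square roots of rationals. Complex conjugation is central in $\Gal(\qcm/\q)$. Consequently every subfield of $\qcm$ is closed under conjugation, and $g(W^\dag)=g(W)^\dag$ for $W$ over $\qcm$. In particular, if $\Phi$ is defined over $F\subseteq\qcm$, then $\Gal(\qcm/F)$ maps codes over $\qcm$ to codes.

We shall use two standard results. The first is Galois descent: if a set of homogeneous linear equations with algebraic coefficients is permuted by $\Gal(\overline\q/\q)$, its solution space has a rational basis. The second is a consequence of the Hasse--Minkowski theorem \cite[\S66]{OMeara}: a totally positive definite quadratic form in at least four variables over a totally real number field represents $1$. The latter shows that inside $\qcm$ it costs nothing to insist on isometric encoders.

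\begin{lem}\label{lem:iso}
Let $F\subset\qcm$ be a number field. The range of a quantum code over $F$ of dimension $K\geq4$ contains the range of an isometric code over $F$ of dimension $K-3$.
\end{lem}

\begin{proof}
On a subspace of $F^d$ of dimension at least four, $\psi\mapsto\psi^\dag\psi$ is a quadratic form in at least four variables over the totally real field $F\cap\rr$. It is totally positive definite, since $g(\psi^\dag\psi)=\|g(\psi)\|^2$. The subspace therefore contains a unit vector. Pass to its orthogonal complement in the subspace and repeat.
\end{proof}

Every operator system comes from a channel \cite{Duan,CCH}. We need a version of this fact with control on the entries.

\begin{lem}\label{lem:real}
Let $\cS$ be a space of $d\times d$ matrices which is spanned by rational matrices, contains $I$ and is closed under transposition. Then $\cS=\cS_\Phi$ for a channel $\Phi$ whose Kraus operators have entries in $\z[1/2]$.
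\end{lem}

\begin{proof}
Let the integer matrices $X_1,\dots,X_s$ span $\cS$, with repetitions so that $2s$ is a power of $4$. If $N$ is a large power of $4$, each
$$
P_j:=\begin{pmatrix}NI&X_j\\X_j^T&NI\end{pmatrix}
$$
is symmetric, integral and diagonally dominant. It is thus a sum of matrices $uu^T$ with $u$ of the form $\ket a$ or $\ket a\pm\ket b$. Taking these $u^T$ as rows, we get $P_j=(A_j\ B_j)^T(A_j\ B_j)$ with integer matrices $A_j,B_j$. Let the Kraus operators be $A_j/\sqrt{2sN}$ and $B_j/\sqrt{2sN}$, with mutually orthogonal output spaces for different $j$. They define a trace preserving map, whose operator system is spanned by $I$, the $X_j$ and the $X_j^T$.
\end{proof}


\section{Descent of Zero-Error Codes}\label{sec:descent}

The sum of the Galois conjugates of a code has entries in the base field, but the cross terms between different conjugates spoil \eqref{KL}. We shall suppress them by attaching a vector that records which conjugate is being used. For $\q(i)$ this is the vector $(1,i)^T$ familiar from real simulations \cite{RG,MMG}, and for totally real and CM fields it plays the part of the catalyst in \cite{Amy}. The following version holds for every finite Galois extension.

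\begin{lem}\label{lem:frame}
Let $L/\q$ be a finite Galois extension with group $G$, and let $c\in G$ be complex conjugation. There is a nonzero vector $e$ over $L$ such that
\begin{equation}\label{frame1}
g(e)^Th(e)=0\quad\text{unless $g^{-1}h$ is conjugate to $c$ in $G$.}
\end{equation}
If $L\subset\qcm$, the vectors $g(e)$, $g\in G$, are mutually orthogonal.
\end{lem}

\begin{proof}
Let $w$ be a column whose entries form a basis of $L$ over $\q$. The square matrix $B$ with columns $g(w)$, $g\in G$, is invertible. Let $\mathcal V$ be the space of complex symmetric matrices $P$ such that $g(w)^TP\,h(w)=0$ whenever $g^{-1}h$ is not conjugate to $c$. These equations are permuted by $G$. Hence $\mathcal V$ has a rational basis, and its rational elements are dense among its real ones.

Complex conjugation permutes the columns of $B$, so $P_0:=(BB^\dag)^{-1}$ is real and positive definite. From $B^\dag P_0B=I$ we see that $g(w)^TP_0\,h(w)=0$ unless $h=cg$, in which case $g^{-1}h=g^{-1}cg$. Thus $P_0\in\mathcal V$, and $\mathcal V$ contains a rational positive definite matrix $P$. Diagonalizing $P$ as a quadratic form over $\q$, and writing positive rationals as sums of squares, we obtain $P=R^TR$ with $R$ rational and injective. Then $e:=Rw$ satisfies \eqref{frame1}.

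If $L\subset\qcm$, then $c$ is central. Hence $g(e)^\dag h(e)=(cg)(e)^Th(e)$ vanishes unless $cg^{-1}h=c$, that is, unless $g=h$.
\end{proof}

Sending $e$ through the channel seems to require the very code that we are trying to construct. The way out is to send several copies of it, each protected by a code over a different field.

\begin{thm}\label{th:quantum}
Let $\Phi$ be defined over a field $F\subseteq\qcm$. The following are equivalent:
\begin{itemize}
\item[(a)] $Q_0^F(\Phi)>0$;
\item[(b)] for every $g\in\Gal(\qcm/F)$, the zero-error quantum capacity of $\Phi$ over the fixed field of $g$ is positive.
\end{itemize}
When they hold,
$$
Q_0^F(\Phi)=Q_0^{\qcm}(\Phi)\qquad\text{and}\qquad C_0^F(\Phi)=C_0^{\qcm}(\Phi).
$$
\end{thm}

\begin{proof}
Clearly (a) implies (b). We assume (b) and prove the two equalities, the first of which gives (a). Write $\Gamma:=\Gal(\qcm/F)$ and $\cS:=\cS_\Phi$.

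Every $g\in\Gamma$ fixes some quantum code of dimension at least $2$ for some tensor power of $\Phi$. The stabilizer of such a code is open and $\Gamma$ is compact. Hence there are number fields $F_1,\dots,F_m\subset\qcm$ such that $Q_0^{F_j}(\Phi)>0$ for all $j$, and every $g\in\Gamma$ fixes some $F_j$ pointwise.

Let $L\subset\qcm$ be any finite Galois extension of $\q$ containing all the $F_j$. Let $H$ be the group of restrictions to $L$ of the elements of $\Gamma$, so that $L^H\subseteq F$. Take $e\in L^N$ from Lemma \ref{lem:frame}. By Lemma \ref{lem:iso}, for each $j$ there is an isometric code $U_j$ over $F_j$ of dimension $N$ for some $\Phi^{\otimes n_j}$. Put
$$
\phi:=U_1e\otimes\cdots\otimes U_me,\qquad n_0:=n_1+\cdots+n_m .
$$
Given $g\in H$ with $g\neq1$, choose $j$ with $g(U_j)=U_j$. For $X_j\in\cS^{\otimes n_j}$ the matrix $U_j^\dag X_jU_j$ is scalar, so
$$
(U_je)^\dag X_j\,g(U_je)=e^\dag\,U_j^\dag X_jU_j\,g(e)=0 .
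$$
Therefore $\phi^\dag X g(\phi)=0$ for all $X\in\cS^{\otimes n_0}$. Applying elements of $\Gamma$ to this identity, with $X$ in a spanning set over $F$, we get
\begin{equation}\label{sentframe}
g(\phi)^\dag X\,h(\phi)=0\qquad\text{for all $g\neq h$ in $H$ and }X\in\cS^{\otimes n_0}.
\end{equation}

Now let $W$ be an isometric code over $L$ for $\Phi^{\otimes n}$, and define
$$
\widehat W:=\sum_{h\in H}h(\phi)\otimes h(W).
$$
This matrix is fixed by $H$, hence it is over $F$. Each $h(W)$ is again an isometric code. By \eqref{sentframe}, for $X\in\cS^{\otimes n_0}$ and $Y\in\cS^{\otimes n}$,
$$
\widehat W^\dag(X\otimes Y)\widehat W=\sum_{h\in H}\bigl(h(\phi)^\dag X\,h(\phi)\bigr)\;h(W)^\dag Y\,h(W)\in\cc I ,
$$
and $\widehat W^\dag\widehat W=\sum_h\|h(\phi)\|^2I$ is invertible. So $\widehat W$ is a quantum code. The same formula turns a classical code $\{\psi_a\}$ over $L$ into the classical code $\{\sum_hh(\phi)\otimes h(\psi_a)\}$ over $F$. With Lemma \ref{lem:iso} we obtain, for all $n$,
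$$
K_F(\Phi^{\otimes(n+n_0)})\geq K_L(\Phi^{\otimes n})-3,\qquad
M_F(\Phi^{\otimes(n+n_0)})\geq M_L(\Phi^{\otimes n}).
$$
Since $n_0$ does not depend on $n$, taking tensor powers of codes gives $Q_0^F\geq Q_0^L$ and $C_0^F\geq C_0^L$. Every code over $\qcm$ is over some such $L$, and the proof is complete.
\end{proof}

For example, every automorphism fixes at least one of $\sqrt2,\sqrt3,\sqrt6$. A rational channel with positive zero-error quantum capacity over each of the three corresponding quadratic fields therefore has positive capacity over $\q$.

For classical messages, a part of the capacity descends with no hypothesis on the field of the code. The counting step in the next proof is an instance of the theorem of Gargano, K\"orner and Vaccaro on families of directed graphs \cite{GKV}; we include a direct argument.

\begin{thm}\label{th:classical}
Let $\Phi$ be defined over a field $F$ closed under complex conjugation. If $\Phi^{\otimes n_0}$ has a classical code of size $2$ over $\cc$, then
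$$
C_0^F(\Phi)\geq 1/n_0 .
$$
In particular, $C_0^F(\Phi)>0$ if and only if $C_0(\Phi)>0$.
\end{thm}

\begin{proof}
Replacing $\Phi$ by $\Phi^{\otimes n_0}$, we assume $n_0=1$. The equations $\phi^\dag X\psi=0$, $X\in\cS_\Phi$, can be written as bilinear equations in $(\bar\phi,\psi)$ with coefficients in $F$. By the Nullstellensatz they have a solution with $\phi,\psi\neq0$ over a finite Galois extension $L/F$, which we may take closed under complex conjugation $c$. Let $G:=\Gal(L/F)$ and $g^c:=cgc\in G$. Applying $g$ to the equations gives
\begin{equation}\label{pair}
g^c(\phi)^\dag X\,g(\psi)=0\qquad(g\in G,\ X\in\cS_\Phi).
\end{equation}

Consider the alphabet $A:=G\times\{0,1\}$, call the second component of a letter its \emph{type}, and set $u_{(g,0)}:=g(\psi)$ and $u_{(g,1)}:=g(\phi)$. For a word $x\in A^n$, let $u_x$ be $u_{x_1}\otimes\cdots\otimes u_{x_n}$ divided by one of its nonzero coordinates. Then
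$$
\xi_x:=\sum_{h\in G}h(u_x)
$$
is a vector over $F$, and it is nonzero because one coordinate equals $|G|$.

Each pair $(h,h')\in G^2$ defines a colouring $A\to G$, by $(g,0)\mapsto(hg)^c$ and $(g,1)\mapsto h'g$. It is injective on the letters of each type. Say that this colouring \emph{separates} the ordered pair of words $(x,y)$ if, at some position $i$, the letters $x_i$ and $y_i$ have the same colour and have types $0$ and $1$ respectively. In that case \eqref{pair} gives $h'(u_y)^\dag X\,h(u_x)=0$ for all $X\in\cS_\Phi^{\otimes n}$. Hence, if all $s:=|G|^2$ colourings separate all ordered pairs of distinct words of a set $\mathcal C$, then $\{\xi_x\}_{x\in\mathcal C}$ is a classical code over $F$.

To construct $\mathcal C$, consider blocks $z\in A^m$. For $1\leq j\leq s$, let $\chi_j(z)$ record the sequence of colours of $z$ under the $j$-th colouring, together with the number of its letters of type $1$. We regard $\chi_j(z)$ as an element of $\z/N\z$, where $N:=(m+1)|G|^m$. Suppose $z\neq z'$ and $\chi_j(z)=\chi_j(z')$. Wherever the two blocks differ, their letters have opposite types. Both orders of types occur, since the counts agree. So the $j$-th colouring separates $(z,z')$.

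Now form words $x=(x_q)_{q\in\Lambda}$ out of blocks indexed by the cube $\Lambda:=\{1,\dots,\ell\}^s$. With $\epsilon_1,\dots,\epsilon_s$ the unit vectors of $\z^s$, define the syndrome of $x$ as the function
$$
p\longmapsto\sum_{j:\ p+\epsilon_j\in\Lambda}\chi_j(x_{p+\epsilon_j}),\qquad p\in\{0,\dots,\ell\}^s .
$$
Let $x\neq y$ have the same syndrome and fix $j$. Among the sites $q$ with $x_q\neq y_q$ choose one with least $j$-th coordinate, and put $p:=q-\epsilon_j$. The sites $p+\epsilon_{j'}$ with $j'\neq j$ have a smaller $j$-th coordinate, so they contribute equally to both syndromes at $p$. It follows that $\chi_j(x_q)=\chi_j(y_q)$, and the $j$-th colouring separates $(x,y)$.

We may thus take for $\mathcal C$ a largest class of words with equal syndrome. Its words have length $m\ell^s$ and
$$
|\mathcal C|\geq(2|G|)^{m\ell^s}\,N^{-(\ell+1)^s}.
$$
Letting $\ell\to\infty$ gives $C_0^F(\Phi)\geq1-\frac1m\log(m+1)$, and $m$ is arbitrary.
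\end{proof}


\section{Arithmetic Quantum Capacity}\label{sec:cap}

We now construct channels whose codes are tied to the roots of a polynomial. An integer $k\geq2$ is fixed throughout.

Let $\Omega$ be the set of roots of a squarefree polynomial $f\in\q[t]$ of degree $r\geq1$. Let $\alpha\mapsto\alpha'$ be an involution of $\Omega$, possibly trivial, which commutes with the Galois group. The vectors $v_\alpha:=(1,\alpha,\dots,\alpha^{r-1})^T$, $\alpha\in\Omega$, form a basis of $\cc^r$. Put $V_\alpha:=v_\alpha\otimes I_k$ and consider the space of $rk\times rk$ matrices
\begin{equation}\label{system}
\cS:=\{X:\ V_{\alpha'}^TXV_\alpha\in\cc I_k\ \text{ for all }\alpha\in\Omega\}.
\end{equation}
It contains $I$, it is closed under transposition, and by Galois descent it has a rational basis.

\begin{defn}
A \emph{root channel} is a rational channel obtained from \eqref{system} by Lemma \ref{lem:real}. We write $\theta\alpha:=\overline{\alpha'}$ and call the root $\alpha$ \emph{clean} if $\theta\alpha=\alpha$. Two cases have their own notation.
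\begin{itemize}
\item If $\Omega\subset\qcm$ and $\alpha'=\bar\alpha$, the channel is $\Phi_f$. All its roots are clean.
\item If $f$ is arbitrary and $\alpha'=\alpha$, the channel is $\Psi_f$. Its clean roots are the real ones.
\end{itemize}
\end{defn}

Since $V_{\alpha'}^T=V_{\theta\alpha}^\dag$, every clean root $\alpha$ provides a quantum code $V_\alpha$ of dimension $k$ over $\q(\alpha)$.

Consider a tensor product $\Theta$ of $n$ root channels, not necessarily equal, and of $\id_D$ with $D\geq1$. Any matrix $W$ with values in the input space of $\Theta$ has a unique expansion
$$
W=\sum_xv_x\otimes W_x,\qquad v_x:=v_{x_1}\otimes\cdots\otimes v_{x_n}.
$$
Here $x_i$ runs over the roots of the $i$-th channel, and $W_x$ has values in $(\cc^k)^{\otimes n}\otimes\cc^D$. If $W$ is over $F$, then $W_x$ is over the extension of $F$ generated by all the roots. For $g$ in the Galois group of this extension, uniqueness gives
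\begin{equation}\label{equiv}
W_{gx}=g(W_x).
\end{equation}

\begin{lem}\label{lem:block}
Let $x,y$ be words of roots, and let $Y$ be an operator on $(\cc^k)^{\otimes n}\otimes\cc^D$ acting only on the factors $i\leq n$ with $y_i\neq\theta x_i$. There is $X\in\cS_\Theta$ such that
$$
U^\dag XW=U_y^\dag\,Y\,W_x\qquad\text{for all matrices }U,W .
$$
Moreover, all codes for $\Theta$ over $\cc$ have dimension or size at most $Dk^n$.
\end{lem}

\begin{proof}
For one channel, the blocks $V_\beta^\dag XV_\alpha$ of a matrix $X$ can be prescribed independently, and \eqref{system} only asks that those with $\beta=\theta\alpha$ be scalar. By linearity we may assume $Y=Y_1\otimes\cdots\otimes Y_n\otimes I_D$, with $Y_i=I$ whenever $y_i=\theta x_i$. Let $X_i$ have its $(y_i,x_i)$ block equal to $Y_i$ and all other blocks zero. Then $X:=X_1\otimes\cdots\otimes X_n\otimes I_D$ has the required property.

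Given a classical code, choose one nonzero component of each codeword. The case $Y=I$ shows that these components are mutually orthogonal, so there are at most $Dk^n$ of them. The bound for quantum codes follows.
\end{proof}

\begin{thm}\label{th:roots}
Let $f_1,\dots,f_m\in\q[t]$ be nonconstant squarefree polynomials with all their roots in $\qcm$. Let $F$ be any subfield of $\cc$, and let $G$ be the Galois group of $f:=f_1\cdots f_m$ over $F$. Then
$$
Q_0^F(\Phi_{f_1}\otimes\cdots\otimes\Phi_{f_m})=
\begin{cases}
m\log k&\text{if every $g\in G$ fixes a root of $f$,}\\
0&\text{otherwise.}
\end{cases}
$$
\end{thm}

\begin{proof}
Suppose that $g\in G$ fixes no root, and let $W$ be a quantum code over $F$ of dimension $K$ for some tensor power. Choose $x$ with $W_x\neq0$. By \eqref{equiv}, also $W_{gx}\neq0$. The words $x$ and $gx$ differ at every position and $\theta$ is the identity, so Lemma \ref{lem:block} with $D=1$ gives
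$$
W_{gx}^\dag\,Y\,W_x\in\cc\,W^\dag W\qquad\text{for every operator }Y .
$$
For a suitable $Y$ of rank one, the left side has rank one. As $W^\dag W$ is invertible, $K=1$.

Suppose instead that every $g\in G$ fixes a root. Let $L$ be the splitting field of $f$ over $\q$ and $F_0:=F\cap L$, so that restriction identifies $G$ with $\Gal(L/F_0)$. Each element of $\Gal(\qcm/F_0)$ fixes a root $\alpha$ of some $f_j$. It then fixes the code consisting of $V_\alpha$ in the $j$-th factor and of basis vectors in the others. By Theorem \ref{th:quantum}, the capacity over $F_0$ equals that over $\qcm$. The latter is at least $m\log k$, by using a root in each factor. Lemma \ref{lem:block} gives the matching upper bound over any field.
\end{proof}

By the Chebotarev density theorem, for $F=\q$ the first case occurs exactly when $f$ has a root modulo all but finitely many primes (see \cite{BB} for such polynomials). Thus $\Phi_f$ obeys a local-global principle which $f$ itself may violate. For $f=(t^2-2)(t^2-3)(t^2-6)$, any two roots are moved by a common automorphism. The proof above then shows that two uses of $\Phi_f$ admit no rational code of dimension $2$, and yet $Q_0^\q(\Phi_f)=\log k$. Similarly, any two of $\Phi_{t^2-2}$, $\Phi_{t^2-3}$, $\Phi_{t^2-6}$ have joint capacity $Q_0^\q=0$, while the three together have $Q_0^\q=3\log k$.

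\begin{thm}\label{th:sqrt}
Let $a$ be a nonsquare integer and $F$ any subfield of $\cc$. The rational channel $\Phi:=\Phi_{t^2-a}$, of input dimension $2k$, satisfies
$$
\bigl(Q_0^F(\Phi),\,C_0^F(\Phi)\bigr)=
\begin{cases}
(\log k,\ \log k)&\text{if }\sqrt a\in F,\\
(0,\ 1)&\text{if }\sqrt a\notin F.
\end{cases}
$$
\end{thm}

\begin{proof}
In view of Lemma \ref{lem:block} and Theorem \ref{th:roots}, only the classical capacity for $\sqrt a\notin F$ remains to be found. Let $\{\psi_j\}$ be a classical code over $F$ for $\Phi^{\otimes n}$, and let $A_j\subseteq\{\pm\sqrt a\}^n$ be the set of words at which $\psi_j$ has a nonzero component. By \eqref{equiv}, $A_j=-A_j$. If $x\in A_j\cap A_l$ with $j\neq l$, Lemma \ref{lem:block} would give $(\psi_l)_{-x}^\dag Y(\psi_j)_x=0$ for every $Y$, which is impossible for nonzero vectors. The sets $A_j$ are therefore disjoint, and the code has at most $2^{n-1}$ words. Conversely, $C_0^F(\Phi)\geq C_0^\q(\Phi)\geq1$ by Theorem \ref{th:classical}.
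\end{proof}

So for $n_0=1$ the bound of Theorem \ref{th:classical} cannot be improved, however large the complex code is. The choice $a=-1$, $F=\rr$ gives the same separation between real and complex encodings.

By an \emph{encoder built from a gate set} we mean a procedure composed of those gates, preparations and measurements in the computational basis, discarding, classical randomness and classical control.

\begin{cor}\label{cor:gates}
For every finite set of qubit gates and every $m\geq1$, there is a rational channel on $m+1$ qubits with $Q_0=C_0=m$ and the following property. For every $n$, encoders built from the gate set transmit with zero error, in $n$ uses, no qubit and at most $n-1$ bits. For the Clifford$+T$ gate set, the channel can be chosen to be exactly implementable with the same gates.
\end{cor}

\begin{proof}
Let $F$ be generated by the entries of the gates. Each branch of an encoder gives a Kraus operator proportional to a matrix over $F$, hence a zero-error encoder yields a code over $F$. The algebraic elements of the finitely generated field $F$ form a number field, so $\sqrt p\notin F$ for some prime $p$. Apply Theorem \ref{th:sqrt} and its proof with $a=p$ and $k=2^m$.

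For Clifford$+T$ we have $F=\q(i,\sqrt2)$ and may take $p=3$. Pad the output and the environment to qubit registers. The Stinespring isometry given by Lemma \ref{lem:real} has entries in $\z[1/\sqrt2,i]$. Every unit vector over this ring is mapped to the first basis vector by a unitary over the ring \cite[Lemma 5]{GS}, so column by column the isometry extends to such a unitary. Every such unitary is a Clifford$+T$ circuit with ancillas \cite[Theorem 1]{GS}.
\end{proof}

Next we show that, within a finite Galois extension in $\qcm$, Theorem \ref{th:quantum} is the only constraint on positivity besides monotonicity and Galois invariance.

\begin{thm}\label{th:class}
Let $L\subset\qcm$ be a finite Galois extension of $\q$ with group $G$, and let $\mathcal F$ be a nonempty family of subgroups of $G$. There is a rational channel $\Phi$ with
$$
\mathcal F=\{H:\ Q_0^{L^H}(\Phi)>0\}
$$
if and only if $\mathcal F$ consists of all the subgroups contained in some subset $U\subseteq G$ that is closed under conjugation and under taking powers.
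\end{thm}

\begin{proof}
Given $\Phi$, let $U$ be the set of $g\in G$ such that $Q_0^{L^{\langle g\rangle}}(\Phi)>0$. It is closed under powers because fixed fields grow, and under conjugation because Galois conjugates of codes are codes. Positivity over $L^H$ clearly implies $H\subseteq U$, and the converse follows from Theorem \ref{th:quantum} with $F=L^H$.

Given $U$, choose a primitive element of $L^{\langle g\rangle}$ for each $g\in U$, and let $f$ be the product of their distinct minimal polynomials. The stabilizers of the roots of $f$ are the conjugates of these groups $\langle g\rangle$, whose union is $U$. By Theorem \ref{th:roots}, $\Phi_f$ realizes $\mathcal F$.
\end{proof}

\bigskip

The losses found so far disappear when a noiseless qubit channel is added, because Theorem \ref{th:quantum} then applies over $\q$. Outside $\qcm$ this remedy can fail, since a Galois conjugate of a code need not be a code. For a word $x$ of roots, let $N(x)$ be the set of positions whose letters are not clean. The next bound follows the entropic proof of the quantum Singleton bound \cite{CC}, with ranks in place of entropies because ranks are Galois invariant.

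\begin{lem}\label{lem:singleton}
Let $\Phi$ be a root channel, and let $W$ be a quantum code over $F$ of dimension $K$ for $\Phi^{\otimes n}\otimes\id_D$. If $W_x\neq0$ and $g,h\in\Gal(F(\Omega)/F)$, then
$$
K\leq D\,k^{\,n-|N(gx)\cup N(hx)|}.
$$
\end{lem}

\begin{proof}
Regard $W_x$ as a tensor with four legs: its input $R$, the factors in $A:=N(gx)$, those in $B:=N(hx)\setminus A$, and the remainder $M$, which includes $\cc^D$. We must prove $K\leq\dim M$. For a set $J$ of legs, let $\rk_J$ be the rank of this tensor as a matrix between $J$ and the other legs. By \eqref{equiv}, these ranks are the same for $W_x$, $W_{gx}$ and $W_{hx}$.

Take a Schmidt decomposition $W_{gx}=\sum_{a=1}^{\rk_A}u_a\otimes Z_a$. The vectors $u_a$ are orthonormal in $A$, and the maps $Z_a$ from $R$ to $BM$ are nonzero and Hilbert--Schmidt orthogonal. Lemma \ref{lem:block}, with both words equal to $gx$ and $Y=u_au_b^\dag$, gives $Z_a^\dag Z_b=\lambda_{ab}W^\dag W$. Taking traces, $\lambda_{aa}>0$ and $\lambda_{ab}=0$ for $a\neq b$. So the $Z_a$ are injective with orthogonal ranges, and $\rk_{BM}=K\rk_A$. The same argument applied to $W_{hx}$ gives $\rk_{AM}=K\rk_B$. Therefore
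$$
K^2\rk_A\rk_B=\rk_{BM}\rk_{AM}\leq(\dim M)^2\rk_B\rk_A .
$$
The ranks are nonzero, and the claim follows.
\end{proof}

\begin{thm}\label{th:boundary}
Let $F\subseteq\overline\q$ be closed under complex conjugation. Then
$$
Q_0^\q(\Phi)\in\{0,\ Q_0^F(\Phi)\}\quad\text{for every rational channel }\Phi
$$
if and only if $F\subseteq\qcm$.
\end{thm}

\begin{proof}
One direction is Theorem \ref{th:quantum}. For the other, take $z\in F\setminus\qcm$ and write $\q(z,\bar z)=\q(\alpha)$, with $\bar\alpha=P(\alpha)$ and $P\in\q[t]$. Let $\Omega$ be the set of the $r$ conjugates of $\alpha$. Since $\bar\alpha\in\Omega$ and $P(P(\alpha))=\alpha$, the rule $\beta':=P(\beta)$ defines an involution of $\Omega$ commuting with the Galois group. Let $\Phi$ be the corresponding root channel.

The root $\alpha$ is clean, so $Q_0^F(\Phi\otimes\id_2)=1+\log k$. If every root were clean, we would have $\overline{g(\alpha)}=P(g(\alpha))=g(\bar\alpha)$ for all $g$, that is $\alpha\in\qcm$, which is false. So some root $\beta$ is not clean. For any word $x$ of length $n$, some $g$ maps the most frequent letter of $x$ to $\beta$, and then $|N(gx)|\geq n/r$. Lemma \ref{lem:singleton} with $D=2^n$ yields
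$$
1\leq Q_0^\q(\Phi\otimes\id_2)\leq1+\Bigl(1-\frac1r\Bigr)\log k<Q_0^F(\Phi\otimes\id_2).
$$
\end{proof}

For the full symmetric group the loss can be determined exactly.

\begin{thm}\label{th:erasure}
Let $f\in\q[t]$ have $r$ distinct roots and degree $r$, and let its Galois group over $\q$ be the full symmetric group. Suppose that exactly $b<r$ roots are non-real, and let $k>r$ be prime. Then, for every $D\geq2$,
\begin{eqnarray*}
Q_0(\Psi_f\otimes\id_D)&=&\log D+\log k,\\
Q_0^\q(\Psi_f\otimes\id_D)&=&\log D+\max\Bigl\{0,\,1-\frac{2b}r\Bigr\}\log k .
\end{eqnarray*}
\end{thm}

\begin{proof}
The first line follows from the existence of a real root and from Lemma \ref{lem:block}.

For the upper bound in the second line, let $x$ be a word of length $n$. The $\min\{2b,r\}$ roots that occur most often in $x$ can be covered by two sets of $b$ roots each. Choose $g$ and $h$ mapping these two sets onto the set of non-real roots. Then $|N(gx)\cup N(hx)|\geq n\min\{2b/r,1\}$, and Lemma \ref{lem:singleton} applies.

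For the lower bound we may assume $2b<r$. We use the polynomial code \cite{AB,CGL}
$$
Z\ket s:=\sum_p\ket{p(1),\dots,p(r)},\qquad s\in\mathbb F_k^{\,r-2b},
$$
where $p$ runs over the polynomials over $\mathbb F_k$ of degree less than $r-b$ whose coefficients in degrees $b,\dots,r-b-1$ are given by $s$. Any $r-b$ values determine $p$. For fixed $s$, the values at any $b$ points run once through $\mathbb F_k^b$. Hence the integer matrix $Z$ satisfies
\begin{equation}\label{erasure}
Z^TYZ\in\cc I\quad\text{whenever $Y$ acts on at most $b$ of the $r$ factors.}
\end{equation}

Let $L$ be the splitting field of $f$ and $G$ its Galois group. Take $e$ from Lemma \ref{lem:frame}, padded with zeros so as to lie in $(\cc^D)^{\otimes n_0}$. Let $x$ be the word consisting of $m$ repetitions of a list of the $r$ roots, and define
$$
W:=\sum_{g\in G}v_{gx}\otimes Z^{\otimes m}\otimes g(e).
$$
This matrix is nonzero, because the $v_{gx}$ are linearly independent. It is fixed by $G$, so it is rational and $W^\dag=W^T$. For $X=X_1\otimes\cdots\otimes X_{rm}$ with $X_i\in\cS_{\Psi_f}$ we therefore have
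$$
W^\dag(X\otimes I)W=\sum_{g,h\in G}g(e)^Th(e)\;(Z^{\otimes m})^T\Bigl(\bigotimes_iV_{gx_i}^TX_iV_{hx_i}\Bigr)Z^{\otimes m}.
$$
By \eqref{frame1}, a term can be nonzero only if $g^{-1}h$ is conjugate to complex conjugation, in which case it moves exactly $b$ roots. In each group of $r$ positions we then have $gx_i=hx_i$ at all but $b$ of them, and there $V_{gx_i}^TX_iV_{hx_i}$ is scalar by \eqref{system}. By \eqref{erasure} every term is scalar. In particular $W^\dag W$ is a positive scalar, and $W$ is a rational code of dimension $k^{(r-2b)m}$ for $rm$ uses of $\Psi_f$ and $n_0$ uses of $\id_D$. For large $m$ we send data through the remaining $rm-n_0$ uses of $\id_D$. The rate tends to the claimed value as $m\to\infty$.
\end{proof}

The term $\max\{0,1-2b/r\}\log k$ is the ordinary quantum capacity of the $k$-dimensional erasure channel \cite{BDS} with erasure probability $b/r$. For $f=t^5-4t+2$, rational codes retain one fifth of the contribution of $\Psi_f$. For $f=t^3-2$ they retain none of it, however large the noiseless channel is. By Theorem \ref{th:quantum}, the same values hold over every subfield of $\qcm$, so adjoining all roots of unity does not help.


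\section{Conclusion}\label{sec:conclu}

We have studied the zero-error capacities of rational channels as functions of the field in which the sender's amplitudes lie. Algebraic numbers are always sufficient, but no finite gate set serves all rational channels (Corollary \ref{cor:gates}). A classical bit always descends to $\q$ at full asymptotic rate, and sometimes nothing more does (Theorems \ref{th:classical} and \ref{th:sqrt}). Quantum codes meet two different obstructions. The first is present already in $\qcm$, is governed by cyclic subgroups and is removed by a noiseless qubit channel (Theorems \ref{th:quantum} and \ref{th:class}). The second comes from automorphisms that do not commute with complex conjugation, and it can persist under any amount of noiseless assistance (Theorems \ref{th:boundary} and \ref{th:erasure}). Both concern exact transmission only, since every code can be approximated over $\q(i)$ with arbitrarily small error.

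Several questions remain. For the channels $\Phi_f$, positivity of $Q_0^\q$ is decided by reduction modulo primes, and we do not know whether a comparable local criterion exists for all rational channels. We also do not know whether Theorem \ref{th:classical} can be strengthened to $C_0^\q\geq\min\{1,C_0\}$. Finally, it would be interesting to extend Theorem \ref{th:erasure} to an arbitrary Galois group, where the erasure patterns are the sets of roots moved by the conjugates of complex conjugation.

\end{document}
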